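# Approximating the Metric *k*-median Problem from Load Counts with One Extra Open Facility

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the metric *k*-median problem when the clients are hidden. The algorithm knows the distances between the facilities. It may repeatedly open at most $q$ facilities and read the exact number of clients that each one serves. We prove that no finite approximation ratio is possible for $q\le k$, and that for $q=k+1$ a deterministic polynomial-time algorithm has a (large) constant ratio. If the number of queries is unrestricted, the best deterministic ratio for $q=k+j$ is $3+2^{-\Theta(j)}$ as $j$ grows with $j<k$, and it is exactly 3 for $j\ge k$. If every cluster of some optimal solution holds at least an $\alpha/k$ fraction of the clients, then, again with unrestricted queries, the least $q$ that permits a finite ratio is $\Theta(\min\{k,\sqrt{k\log(2k/\alpha)}\})$. These ratios and thresholds do not depend on the number of facilities, the number of clients or the spread of the distances.

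**Keywords:** *k*-median; approximation ratio; load query; greedy algorithm; approximate degree.

## I. INTRODUCTION

An instance of the *k*-median problem consists of a set $F$ of $m>k$ facilities and a set $C$ of $n$ clients in a metric space with distance $d$. Facilities occupy distinct points, while clients may share a point with each other or with a facility. We seek a set $S$ of $k$ facilities minimizing $\mathrm{cost}(S)=\sum_{x\in C}d(x,S)$, and we write OPT for the minimum.

Each client has a fixed order on $F$, with nearer facilities first and ties broken arbitrarily. When $S$ is open, the client *chooses* its first member of $S$. The *load* $\ell_S(f)$ is the number of clients choosing $f$, and $\ell_S(X)=\sum_{f\in X}\ell_S(f)$. A *load algorithm of width $q$* is given $k$ and the distances within $F$. It learns about the clients only through queries, each of which names a set $S$ with $1\le|S|\le q$ and returns $\ell_S$. This describes an operator of shops or server replicas who can run few sites at once and sees only the traffic at each.

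When all distances are known, the problem is well understood. The ratio $3+\varepsilon$ of local search [2] was improved to $2+\varepsilon$ [3], and a recent preprint obtains $1+2/e+\varepsilon$ [4]. Our starting point is the greedy algorithm of Wang [1]. It assumes that each optimal cluster has at least $\alpha n/k$ clients. It opens the facilities nearest to $O((k/\alpha)\log 2k)$ sampled clients, and then repeatedly closes the facility of least load. Wang asks whether the sample size, which bounds the number of open facilities, and the ratio can both be made independent of $\alpha$. An algorithm that inspects clients individually must inspect $\Omega(1/\alpha)$ of them [5]. We ask the question for the information that Wang's deletion rule uses, namely the loads.

That rule itself has an unbounded ratio. Let $k=2$, and place 2, 2 and 1 clients on facilities at the points $0$, $\xi$ and $1$ of a line. Starting from all three facilities, the rule pays $1-\xi$, whereas $\mathrm{OPT}=2\xi$ for small $\xi$.

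The closest positive result is due to Anshelevich and Zhu [6]. They obtain ratio 3, and a larger constant in polynomial time, from the facility distances and the clients' first choices. This is a load algorithm of width $m$. It cannot simply be simulated with small queries, because Chierichetti et al. [7] show that estimating first-choice shares up to a small constant error requires choice sets of size $\Omega(\sqrt m)$. Without facility distances, even complete rankings give no finite ratio for $k\ge3$ [8]. The algorithms of [9, 10] overcome this by querying the distances of individual clients. Aggregate preferences over small sets have been studied for a single winner in [11].

In this paper we determine how many facilities must be open at once. Section II shows by enumeration that width $k+1$ gives a constant ratio, that width $k+O(\log(1/\varepsilon))$ gives $3+\varepsilon$, and that balanced instances need far fewer than $k$ open facilities when $\alpha$ is not too small. Section III obtains a constant ratio at width $k+1$ in polynomial time. Section IV proves the corresponding lower bounds.

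Our basic tool is the extrapolation of counts by low-degree polynomials. It comes from approximate inclusion–exclusion [12] and was applied to choice data in [7]. Its error is normally proportional to $n$, which is useless when OPT is small. We keep a suitable part of the current solution open at each distance scale, and this makes the total error a small fraction of the clustering cost.

## II. COMPARING CANDIDATE FACILITY SETS

Logarithms are to base 2, and $d(x,\emptyset)=\infty$. A *$k$-set* is a set of $k$ facilities. We use the following known bound on the approximate degree of OR.

**Lemma 1** ([13]; see also [14]): Let $N\ge1$ and $0<\delta\le1/3$. The least degree of a real polynomial $g$ with $|g(0)-1|\le\delta$ and $|g(z)|\le\delta$ for $z=1,\dots,N$ is $\Theta(\min\{N,\sqrt{N\log(1/\delta)}\})$.

Given $0<\eta\le1/3$, take such a $g$ for $\delta=\eta/N^2$, and put
$$p^+(z)=(g(z)/g(0))^2,\qquad p^-(z)=(1-z)p^+(z).$$
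Then $p^\pm(0)=1$, and
$$0\le p^+(z)\le\eta/N,\qquad -\eta/N\le p^-(z)\le0\qquad(z=1,\dots,N).$$
For a suitable absolute constant $c_0$, both degrees are at most $D(N,\eta)-1$, where
$$D(N,\eta)=c_0\sqrt{N\log(N/\eta)}.$$
For rational $\eta$ the coefficients can be taken rational, since $g$ is defined by linear inequalities.

The next lemma estimates the loads of a set that is too large to open. A part $K$ stays open, and the rest is opened a few groups at a time.

**Lemma 2:** Let $K,G_1,\dots,G_N$ be disjoint, possibly empty, subsets of $F$ with $|G_i|\le h$. Let $W=\bigcup_iG_i$, and suppose $S=K\cup W$ is nonempty. Then at most $2^N$ queries, each of size at most $|K|+hD(N,\eta)$, determine vectors $\lambda^+,\lambda^-$ on $S$ such that:

(a) $\lambda^+(f)\ge\ell_S(f)$ for all $f\in S$, and $\lambda^+(S)\le n+\eta\,\ell_S(W)$;

(b) $\ell_S(f)-\frac\eta N\,\ell_{K\cup\{f\}}(f)\le\lambda^-(f)\le\ell_S(f)$ for all $f\in W$.

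**Proof:** Fix $f\in S$. Let $K_f=K$ if $f\in K$, and let $K_f=K\cup G_i$ if $f\in G_i$. Let $y_i(x)=1$ if client $x$ prefers no member of $G_i$ to $f$, and $y_i(x)=0$ otherwise. Define
$$\lambda^\pm(f)=\sum_{x\text{ chooses }f\text{ in }K_f}p^\pm\Big(N-\sum_iy_i(x)\Big).$$
On $\{0,1\}^N$ we can expand $p^\pm(N-\sum_i y_i)=\sum_Hc^\pm_H\prod_{i\in H}y_i$, where $|H|\le\deg p^\pm$. Hence
$$\lambda^\pm(f)=\sum_Hc_H^\pm\,\ell_{K_f\cup\bigcup_{i\in H}G_i}(f).$$
Every set queried here is the union of $K$ and at most $D(N,\eta)$ groups.

A client that chooses $f$ in $S$ contributes $p^\pm(0)=1$. A client that chooses $f$ in $K_f$ but not in $S$ contributes $p^\pm(z)$ for some $1\le z\le N$, and it also chooses $f$ in $K\cup\{f\}$. This proves (b) and the first part of (a).

If a client's choice in $S$ lies in $K$, it makes the same choice in every $K_f$, so it contributes no error. Any other client contributes to at most $N$ facilities besides its choice in $S$, so its total error is at most $\eta$. This completes (a). ∎

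For nonempty $A,B\subseteq F$ and $t\ge0$, define
$$B_t=\{b\in B:d(b,A)>t\},\qquad g_t=\ell_{A\cup B_t}(B_t).$$
Thus $g_t$ counts the clients that leave $A$ when $B_t$ is opened as well.

**Lemma 3:** $\mathrm{cost}(A)-\mathrm{cost}(B)\le\int_0^\infty g_t\,dt\le2\,\mathrm{cost}(A)$.

**Proof:** Suppose $d(x,A)-d(x,B)>t$. The member of $B$ nearest to $x$ is then in $B_t$, and it is nearer to $x$ than all of $A$. So $g_t$ counts $x$. Conversely, if $x$ chooses $b\in B_t$ in $A\cup B_t$, then $t<d(b,A)\le2d(x,A)$. Integrate both statements over $t$ and sum over the clients. ∎

**Theorem 4:** There are absolute constants $c,C_0>0$ with the following property. For all $k,j\ge1$, some deterministic load algorithm of width $k+j$ has ratio at most $3+C_02^{-cj}$. If $j\ge k$, its ratio is at most 3. The algorithm makes $m^{O(k)}$ queries.

**Proof:** Choose $c$ small and then $r_0$ large, so that $2^{-cr_0}\le1/3$ and $D(2r,2^{-cr})\le r$ for all $r\ge r_0$. Put $\eta=2^{-c\max\{j,r_0\}}$. Put $\kappa=1$ if $j\ge r_0$, and $\kappa=r_0$ otherwise.

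For $k$-sets $A,B$ and $t\ge 0$, let $r=|B_t|$. We compute an estimate $\hat g_t$ of $g_t$ in one of three ways.

*Case 1: $r\le j$.* Query $A\cup B_t$ and set $\hat g_t=g_t$.

*Case 2: $j<r<r_0$.* Set $\hat g_t=\sum_{b\in B_t}\ell_{A\cup\{b\}}(b)$. Then $g_t\le\hat g_t\le rg_t\le\kappa g_t$.

*Case 3: $r>j$ and $r\ge r_0$.* Choose $K\subseteq A$ of size $k-r$ that contains a nearest member of $A$ for each of the $k-r$ facilities in $B\setminus B_t$. Apply Lemma 2 with accuracy $2^{-cr}$, taking the $2r$ members of $(A\setminus K)\cup B_t$ as singleton groups. The queries have size at most $k$. Set $\hat g_t=\lambda^-(B_t)$.

In Case 3 we claim that a client $x$ who prefers some $b\in B_t$ to all of $K$ satisfies
$$t<2d(x,A)+4d(x,B).\tag{1}$$
Let $b'$ be the member of $B$ nearest to $x$. Then $d(b',A)\le d(x,A)+d(x,B)$, which gives (1) if $b'\in B_t$. Otherwise $d(b',K)=d(b',A)$, and so $d(x,K)\le d(x,A)+2d(x,B)$. Now (1) follows from $t<d(b,K)\le2d(x,K)$.

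Let $M_t$ be the number of clients satisfying (1). By the claim and Lemma 2(b), in all three cases
$$g_t-\tfrac\eta2M_t\le\hat g_t\le\kappa g_t.$$
The set $B_t$ takes at most $k+1$ values, so we can compute $R(A,B)=\int_0^\infty\hat g_t\,dt$. Since $\int_0^\infty M_t\,dt=2\,\mathrm{cost}(A)+4\,\mathrm{cost}(B)$, Lemma 3 yields
$$(1-\eta)\,\mathrm{cost}(A)-(1+2\eta)\,\mathrm{cost}(B)\le R(A,B)\le2\kappa\,\mathrm{cost}(A).\tag{2}$$

In the manner of minimum-distance estimation [15], return a $k$-set $A$ minimizing $\max_BR(A,B)$. If $O$ is an optimal $k$-set, then
$$R(A,O)\le\max_BR(O,B)\le2\kappa\,\mathrm{OPT}.$$
By (2), the ratio is at most $(1+2\kappa+2\eta)/(1-\eta)$. For $j\ge r_0$ this is at most $3+8\cdot2^{-cj}$. For $j<r_0$ it is at most $3r_0+3$, which is absorbed into $C_0$. If $j\ge k$, only Case 1 occurs, so (2) holds with $\kappa=1$ and $\eta=0$. ∎

We now turn to the balanced constraint of [1]. For $0<\alpha\le1$, let $\mathrm{OPT}_\alpha$ be the least cost of assigning all clients to at most $k$ facilities, each of which receives at least $\alpha n/k$ clients. Call an instance *$\alpha$-balanced* if $\mathrm{OPT}_\alpha=\mathrm{OPT}$.

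**Theorem 5:** Given $\alpha,\varepsilon\in(0,1]$, a deterministic load algorithm of width $O\big(\sqrt{k\log(2k/(\alpha\varepsilon))}\big)$ finds a $k$-set $A$ with $\mathrm{cost}(A)\le(3+\varepsilon)\mathrm{OPT}_\alpha$, using $m^{O(k)}$ queries. The clusters of $A$ need not be balanced.

**Proof:** Let $A$ range over the $k$-sets, and let $B$ range over the nonempty sets of size at most $k$. Apply Lemma 2 with $K=\emptyset$, $N=2k$ and $\eta=\alpha\varepsilon/4$. The groups are the singletons of $A\cup B_t$, padded with empty groups. The width is $D(2k,\eta)$, as required. The estimate $\hat g_t=\lambda^-(B_t)$ satisfies
$$g_t-\frac{\varepsilon\alpha n}{8k}|B_t|\le\hat g_t\le g_t.$$
Define $R$ and choose $A$ as before. Comparing with an optimal $k$-set gives $\max_BR(A,B)\le2\,\mathrm{OPT}\le2\,\mathrm{OPT}_\alpha$.

Now let $B$ be the facility set attaining $\mathrm{OPT}_\alpha$. Each client $x$ assigned to $b$ has $d(b,A)\le d(x,b)+d(x,A)$. Therefore
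$$\frac{\alpha n}k\int_0^\infty|B_t|\,dt=\frac{\alpha n}k\sum_{b\in B}d(b,A)\le\mathrm{OPT}_\alpha+\mathrm{cost}(A).$$
With Lemma 3 this gives $(1-\varepsilon/8)\,\mathrm{cost}(A)\le(3+\varepsilon/8)\,\mathrm{OPT}_\alpha$, and the theorem follows. ∎

Both algorithms examine all pairs of candidate sets, so their running time is exponential in $k$. We next remove this enumeration at width $k+1$.

## III. GREEDY ALGORITHM WITH *K*+1 OPEN FACILITIES

### A. Algorithm

The algorithm improves a $k$-set $A$ in rounds. In each round it estimates the distribution of the clients at every distance scale. It then merges these estimates into one weighted instance on $F$ and solves that instance. One round halves the cost, up to an additive $O(\mathrm{OPT})$.

Scale the distances so that the smallest distance between two facilities is 1, and let $\Delta$ be the largest. A *measure* is a nonnegative weighting of $F\cup C$ with total mass $n$. Examples are $\ell_S$ and the measure $\mu$ that gives each client weight 1. We use the following notation.

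- $\mathrm{cost}(\nu,S)=\sum_y\nu(y)\,d(y,S)$.
- $\mathrm{out}(\nu,S,t)$ is the $\nu$-mass at distance more than $t$ from $S$.
- $\tau_t(\nu,\nu')$ is the least mass that must travel farther than $t$ when $\nu$ is transported to $\nu'$.

For known measures on $F$, the value $\tau_t$ is computed by a linear program. Composing transport plans and using the triangle inequality gives
$$\begin{aligned}\tau_{s+t}(\nu,\nu'')&\le\tau_s(\nu,\nu')+\tau_t(\nu',\nu''),\\ \mathrm{out}(\nu,S,s+t)&\le\mathrm{out}(\nu',S,s)+\tau_t(\nu,\nu'),\\ \tau_t(\mu,\ell_S)&\le\mathrm{out}(\mu,S,t).\end{aligned}\tag{3}$$

We use two known deterministic polynomial-time subroutines on explicit weighted instances.

- Local search [2] gives a 6-approximation for metric *k*-median.
- Given a measure $\nu$ on a set $A$, a radius $t$ and an integer $0\le h\le|A|$, the greedy algorithm of Charikar et al. [16] finds $K\subseteq A$ of size $h$ such that $\mathrm{out}(\nu,K,3t)\le\mathrm{out}(\nu,K',t)$ for every $K'\subseteq A$ of size at most $h$.

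Fix $\gamma=2^{-25}$, and fix an integer $N$ with $D(N,\gamma)\le\gamma N/2$. This is possible because $D(N,\gamma)=o(N)$. Both numbers are absolute constants.

**Procedure Grow$(K,r,s)$**, where $r\ge N$ and $|K|=k-r$.

(1) Let $Z=\{f\in F:d(f,K)>26s\}$. Set $U(f)=n$ for all $f\in Z$.

(2) Set $W=\emptyset$. Scan $Z$ in nonincreasing order of $U$, adding $f$ to $W$ whenever $d(f,W)>6s$ and $|W|<r/\gamma$.

(3) Split $W$ as evenly as possible into $N$ groups. Compute $\lambda^+$ on $K\cup W$ by Lemma 2 with $\eta=\gamma$.

(4) If some $f\in W$ has $\lambda^+(f)<U(f)/2$, set $U(f)=\lfloor\lambda^+(f)\rfloor$ and go to (2).

(5) Return $\lambda^+$, rescaled to total mass $n$.

**Procedure Estimate$(A,s)$.**

(1) Among the $k$-sets $A'$ with $|A'\setminus A|\le N$, find one minimizing
$$H(A')=\max\{\ell_{A'\cup\{f\}}(f):d(f,A')>6s\},$$
where an empty maximum is 0. Set $\lambda_0=\ell_{A'}$ and $\delta_0=0$.

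(2) For each $r$ with $N\le r\le k$, apply [16] to $\ell_A$ with radius $4s$, obtaining $K_r\subseteq A$ of size $k-r$. Set $\delta_r=\mathrm{out}(\ell_A,K_r,12s)$ and $\lambda_r=\mathrm{Grow}(K_r,r,s)$.

(3) Let $r,r'$ range over the indices used in (1) and (2). Return a $\lambda_r$ minimizing
$$\Psi(r)=9\gamma\delta_r+\max_{r'\ge r}\ \max\{0,\ \tau_{58s}(\lambda_r,\lambda_{r'})-9\gamma\delta_{r'}\}.$$

Step (3) adapts the selection rule of Goldenshluger and Lepski [17]. It is needed because we do not know how many members of $A$ ought to be replaced.

**Main algorithm.**

Input: $F$ with its distances, the integer $k$, and access to load queries.

Output: A $k$-set $A$.

(1) Let $A$ be any $k$-set. Let $T$ be the set of integer powers of 2 in $[1/4,\Delta]$.

(2) For each $t\in T$, compute $\nu_t=\mathrm{Estimate}(A,t/88)$.

(3) By linear programming, find a measure $\nu$ on $F$ minimizing $\sum_{t\in T}t\,\tau_t(\nu,\nu_t)$.

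(4) Replace $A$ by a 6-approximate $k$-set for $\nu$.

(5) Perform (2)–(4) a total of $\lceil\log(n\Delta)\rceil+2$ times, and return $A$.

### B. Complexity Analysis

We first bound the width and the running time. The groups in Grow have size at most $\lceil r/(\gamma N)\rceil\le2r/(\gamma N)$. By the choice of $N$, its queries have size at most $|K|+r=k$. All other queries have size at most $k+1$.

Each restart of Grow at least halves a positive integer $U(f)$, so there are at most $m(\log n+1)$ restarts. Step (1) of Estimate examines $m^{O(N)}$ sets. The remaining operations are linear programs and calls to the two subroutines. Hence the number of queries is polynomial in $m$, $\log n$ and $\log\Delta$. For rational facility distances, the time is polynomial in $m$, $\log n$ and their encoding length.

For the approximation ratio, fix an optimal $k$-set $O$ and one call Estimate$(A,s)$. Put
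$$u=\mathrm{out}(\mu,A,s),\qquad z=\mathrm{out}(\mu,O,s),\qquad O'=\{o\in O:d(o,A)>2s\}.$$
Let $K^*\subseteq A$ consist of one nearest member of $A$ for each $o\in O\setminus O'$. Then $|K^*|\le k-|O'|$, and
$$\text{all but at most }z\text{ clients are within }3s\text{ of }K^*\cup O'.\tag{4}$$

**Lemma 6:** If $|O'|\le N$, then $\tau_{9s}(\mu,\lambda_0)\le(2N+1)z$.

**Proof:** Pad $K^*\cup O'$ with members of $A$ to obtain a $k$-set $A^*$. This set is examined in step (1). A client within $3s$ of $A^*$ never leaves $A^*$ for a facility more than $6s$ away from $A^*$. By (4), the selected set $A'$ therefore satisfies $H(A')\le H(A^*)\le z$.

Let $X=O'\cup(A\setminus A')$, so $|X|\le2N$. Apart from the $z$ exceptions in (4), a client farther than $9s$ from $A'$ lies within $3s$ of some $f\in X$ with $d(f,A')>6s$. Such a client chooses $f$ in $A'\cup\{f\}$. So each $f$ accounts for at most $H(A')\le z$ clients. Thus $\mathrm{out}(\mu,A',9s)\le(2N+1)z$, and (3) finishes the proof. ∎

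**Lemma 7:** If $\max\{N,|O'|\}\le r\le k$, then $\tau_{29s}(\mu,\lambda_r)\le z+9\gamma(u+\delta_r)$.

**Proof:** Throughout Grow, $U(f)$ is at least the number of clients within $3s$ of $f$. Indeed, when $f\in W$, all other members of $K_r\cup W$ are farther than $6s$ from $f$. These clients therefore choose $f$, and $\lambda^+(f)$ is at least their number by Lemma 2(a).

Consider the final $W$, and put $S=K_r\cup W$ and $M=\ell_S(W)$. A client choosing a member of $W$ is farther than $13s$ from $K_r$. By (3),
$$M\le\mathrm{out}(\mu,K_r,13s)\le\delta_r+u.$$
The stopping rule and Lemma 2(a) give
$$\sum_{f\in W}U(f)\le2\lambda^+(W)\le2(1+\gamma)M\le4M.$$

Suppose $d(f,S)>26s$. Then $f\in Z$, and $f$ was rejected only because $W$ was already full when $f$ was scanned. Hence $|W|=r/\gamma$ and
$$U(f)\le\min_{w\in W}U(w)\le4\gamma M/r.$$

Let $X=O'\cup(A\setminus K_r)$, so $|X|\le2r$. Apart from the exceptions in (4), a client farther than $29s$ from $S$ lies within $3s$ of some $f\in X$ with $d(f,S)>26s$. It follows that
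$$\tau_{29s}(\mu,\ell_S)\le\mathrm{out}(\mu,S,29s)\le z+8\gamma M.$$
Finally, both $\lambda_r$ and $\ell_S$ are pointwise at most $\lambda^+$. So $\tau_0(\ell_S,\lambda_r)\le\lambda^+(S)-n\le\gamma M$. Combine the last two bounds by (3). ∎

**Lemma 8:** The measure $\lambda$ returned by Estimate$(A,s)$ satisfies
$$\tau_{88s}(\ell_O,\lambda)\le72\gamma u+(8N+9)z.$$

**Proof:** Let $r^*=0$ if $|O'|<N$, and let $r^*=|O'|$ otherwise. We first show that $\delta_{r^*}\le u+z$. This is trivial for $r^*=0$.

Otherwise, consider a client within $s$ of both $A$ and $O$. Its nearest member of $O$ is not in $O'$, so the client is within $3s$ of $K^*$. Its choice in $A$ is thus within $4s$ of $K^*$. Hence $\mathrm{out}(\ell_A,K^*,4s)\le u+z$, and the guarantee of [16] gives $\delta_{r^*}\le u+z$.

Put $b=(2N+1)z+9\gamma u$ and $e=b+9\gamma\delta_{r^*}$. By Lemmas 6 and 7, every index $r\ge r^*$ satisfies
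$$\tau_{29s}(\mu,\lambda_r)\le b+9\gamma\delta_r.\tag{5}$$
So $\tau_{58s}(\lambda_{r^*},\lambda_{r'})\le e+b+9\gamma\delta_{r'}$ for all $r'\ge r^*$, and therefore $\Psi(r^*)\le2e$. The selected index $r$ also has $\Psi(r)\le2e$.

If $r\ge r^*$, then (5) gives $\tau_{29s}(\mu,\lambda_r)\le b+\Psi(r)\le3e$. If $r<r^*$, then $\tau_{58s}(\lambda_r,\lambda_{r^*})\le\Psi(r)+9\gamma\delta_{r^*}\le3e$, and we apply (5) to $r^*$. In both cases $\tau_{87s}(\mu,\lambda)\le4e$.

The lemma follows from $e\le(2N+2)z+18\gamma u$ and $\tau_s(\ell_O,\mu)\le z$. ∎

**Theorem 9:** The main algorithm is a deterministic polynomial-time load algorithm of width $k+1$. On every metric instance it returns a $k$-set of cost $O(\mathrm{OPT})$, where the implied constant is absolute.

**Proof:** Consider a round that replaces $A$ by $A_{\rm new}$. For every $y\ge0$ we have $\sum_{t\in T,\,t<y}t\le2y$. Summing Lemma 8 over the scales therefore gives
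$$\sum_{t\in T}t\,\tau_t(\ell_O,\nu_t)\le E,\qquad\text{where }E=176\big(72\gamma\,\mathrm{cost}(A)+(8N+9)\,\mathrm{OPT}\big).$$
The measure $\ell_O$ is feasible in step (3). By (3), it follows that $\sum_{t\in T}t\,\tau_{2t}(\nu,\ell_O)\le2E$.

For $1\le y\le\Delta$, the largest power of 2 below $y/3$ belongs to $T$. So $\sum_{t\in T,\,3t<y}t\ge y/6$. For every $k$-set $S$ we obtain
$$\begin{aligned}\mathrm{cost}(\nu,S)&\le6\sum_{t\in T}t\,\mathrm{out}(\nu,S,3t)\\&\le6\sum_{t\in T}t\,\big(\mathrm{out}(\ell_O,S,t)+\tau_{2t}(\nu,\ell_O)\big)\\&\le12\,\mathrm{cost}(\ell_O,S)+12E.\end{aligned}$$
The same inequality holds with $\nu$ and $\ell_O$ exchanged.

Since $\mathrm{cost}(\ell_O,O)=0$, we get in turn $\mathrm{cost}(\nu,O)\le12E$, then $\mathrm{cost}(\nu,A_{\rm new})\le72E$, and then $\mathrm{cost}(\ell_O,A_{\rm new})\le876E$. As $876\cdot176\cdot72\,\gamma<1/2$,
$$\mathrm{cost}(A_{\rm new})\le\mathrm{OPT}+876E\le\tfrac12\mathrm{cost}(A)+C_1\mathrm{OPT}$$
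for an absolute constant $C_1$.

The initial cost is at most $\mathrm{OPT}+n\Delta$. So the final set satisfies
$$\mathrm{cost}(A)\le\tfrac14+(2C_1+1)\,\mathrm{OPT}.$$
If $\mathrm{cost}(A)\ge1/2$, this gives $\mathrm{cost}(A)\le(4C_1+2)\,\mathrm{OPT}$. Otherwise every client is at distance less than $1/2$ from $A$. Facilities are at least 1 apart, so every client is then served by its nearest facility in all of $F$, and $A$ is optimal. ∎

The constant $N$ is very large, and it enters both the ratio and the exponent of the running time. We do not claim that this algorithm is practical.

## IV. LOWER BOUNDS

In this section all facilities are at mutual distance 2. Each client sits either on its first choice or at a hub at distance 1 from every facility. Both positions are consistent with the client's order.

The ties are not essential. For a small $\xi>0$, a client on a facility can be put at distance $\xi$ from it and at distance $2-\xi+\xi i/m$ from its $i$-th choice, for $i\ge2$. A hub client can be put at distance $1+\xi i/m$ from its $i$-th choice. Shortest paths extend these distances to a metric, and every cost changes by at most $n\xi$.

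**Theorem 10:** The following hold regardless of the number of queries.

(a) No load algorithm of width at most $k$, even a randomized one, has a finite ratio.

(b) For $1\le j<k$, every deterministic load algorithm of width $k+j$ has ratio at least
$$3+\frac4{\binom{2j+1}j-1}\ \ge\ 3+4^{1-j}.$$

(c) Every deterministic load algorithm has ratio at least 3.

**Proof:** We use the flow description of a population of rankings [18]. For $f\notin Y\subseteq F$, let $\phi(Y,f)$ count the clients that rank exactly the set $Y$ above $f$. Place this value on the arc $Y\to Y\cup\{f\}$. The result is a flow from $\emptyset$ to $F$. Conversely, every nonnegative integer flow decomposes into paths, and so comes from a population. The loads are
$$\ell_S(f)=\sum_{Y\subseteq F\setminus S}\phi(Y,f).\tag{6}$$

Let $0\le j<k$ and $r=j+1$. Take $2r$ *light* and $k-r$ *heavy* facilities, so that $m=k+j+1$. Put $w=(r-1)!\,r!$ and $\Gamma=\binom{2j+1}j$. The base population has two parts.

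- For each order of the light facilities, one client ranks them first, in that order.
- For each order of $F$ that starts with a heavy facility, $L$ clients have that order. Here $L\ge w$ is large.

If $f$ is light and $Y$ contains only light facilities, then $\phi(Y,f)=|Y|!\,(2r-1-|Y|)!\ge w$. In particular $\phi(\emptyset,f)=w\Gamma$. If $Y$ contains a heavy facility, then $\phi(Y,f)\ge L$.

Let $B$ be any set of $r$ light facilities. Put $\sigma(f)=w$ on $B$, $\sigma(f)=-w$ on the other light facilities, and $\sigma(f)=0$ on the heavy ones. Define
$$\phi_B(Y,f)=\phi(Y,f)+(-1)^{|Y|}\sigma(f).$$
These values are nonnegative integers. At a node $Y$, the inflow changes by $(-1)^{|Y|-1}\sigma(Y)$ and the outflow changes by $(-1)^{|Y|}\sigma(F\setminus Y)$. The two changes agree because $\sigma(F)=0$. So $\phi_B$ describes a population of the same size.

For $S\ne F$, the changes cancel in (6). An algorithm of width $k+j$ therefore receives the same answers for every $B$.

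In population $B$, put a client on its first choice if that choice is heavy or lies in $B$. Put the remaining $rw(\Gamma-1)$ clients at the hub. Opening $B$ and the heavy facilities shows that $\mathrm{OPT}\le rw(\Gamma-1)$.

An output that omits a heavy facility costs at least $2L$, which can be made as large as we like. Any other output contains $r$ light facilities. Let $B$ consist of the other $r$. The output then costs $2rw(\Gamma+1)+rw(\Gamma-1)$. For $j\ge1$ this proves (b), since $\Gamma\le4^j$.

For $j=0$ we have $\Gamma=1$. There are two indistinguishable populations, both with $\mathrm{OPT}=0$, and every $k$-set has positive cost on at least one of them. On one of them the algorithm fails with probability at least $1/2$. This proves (a).

Part (c) is the standard two-voter example [19]. Take $k-1$ facilities with many clients on each, and two more facilities that are each the first choice of one client. The algorithm must omit one of the last two. Put the client of the omitted facility on it, and put the other client at the hub. The algorithm pays 3, and the optimum is 1. ∎

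**Theorem 11:** There is an absolute constant $c'>0$ with the following property. Let $0<\alpha\le1$ and $q\le c'\min\{k,\sqrt{k\log(2k/\alpha)}\}$. Then no load algorithm of width $q$, even a randomized one, has a finite ratio on $\alpha$-balanced instances.

**Proof:** Taking $c'$ small, we may assume $k\ge3$. Put $N=k-1$ and $\delta=\alpha/k$. By Lemma 1, no polynomial of degree at most $q$ approximates the indicator of 0 on $\{0,\dots,N\}$ within $\delta$.

By linear programming duality, there is a rational vector $\psi$ on $\{0,\dots,N\}$ that is orthogonal to all such polynomials and satisfies $\sum_z|\psi(z)|=1$ and $\psi(0)>\delta$. Doubling its positive and negative parts gives probability distributions $\pi$ and $\pi'$. They have the same moments up to degree $q$, and $\pi(0)>2\delta$ while $\pi'(0)=0$. If necessary, mix both with the point mass at 1, in the same rational proportion, so that $\pi(0)=2p$ with $\alpha/k\le p\le1/k$.

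Take two special facilities $a,b$ and $N$ ordinary ones. A client of type $(a,z)$ orders the ordinary facilities uniformly at random, inserts $a$ after $z$ of them, and ranks $b$ last. Type $(b,z)$ is defined symmetrically.

In the first population, half of the clients have type $(a,z)$ with $z\sim\pi$, and half have type $(b,z)$ with $z\sim\pi'$. The second population exchanges $\pi$ and $\pi'$. All probabilities are rational, so both populations can be realized exactly with the same finite number of clients. Every client sits on its first choice.

Let $S$ be a query containing $i\le q$ ordinary facilities. If $a\in S$, a client of type $(a,z)$ chooses $a$ with probability $\binom{N-z}i\big/\binom Ni$. This is a polynomial of degree $i$ in $z$. The remaining probability is shared equally by the ordinary members of $S$, except that $b$ is chosen when $S=\{b\}$. The same holds for type $(b,z)$ with $a$ and $b$ exchanged. Since the moments agree, the two populations give the same loads.

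In the first population, $a$ holds a fraction $p$ of the clients and $b$ holds none. Each ordinary facility holds a fraction $(1-p)/(k-1)\ge1/k$. The instance is therefore $\alpha$-balanced, and $F\setminus\{b\}$ is its only $k$-set of cost 0. In the second population, the only such set is $F\setminus\{a\}$. Every algorithm fails on one of the two with probability at least $1/2$. ∎

Table 1 collects the results. Its ratios are for deterministic algorithms with unrestricted queries. The two impossibility rows also hold for randomized algorithms.

**Table 1.** Best approximation ratio as a function of the width $q$

| Instances | Width $q$ | Best ratio | Theorems |
|---|---|---|---|
| all | at most $k$ | unbounded | 10 |
| all | $k+1$ | constant, at least 5 if $k\ge2$; a constant is attainable in polynomial time | 4, 9, 10 |
| all | $k+j$, $1\le j<k$ | between $3+4^{1-j}$ and $3+C_02^{-cj}$ | 4, 10 |
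| all | at least $2k$ | exactly 3 | 4, 10 |
| $\alpha$-balanced | at most $c'\min\{k,\sqrt{k\log(2k/\alpha)}\}$ | unbounded | 11 |
| $\alpha$-balanced | a large constant times $\sqrt{k\log(2k/(\alpha\varepsilon))}$ | at most $3+\varepsilon$ | 5 |

## V. CONCLUSION

Exact loads and the distances between facilities are enough to approximate metric *k*-median within a constant factor. In the worst case this requires exactly one more open facility than the solution itself has. Neither the balance parameter nor the spread of the distances enters the ratio. Balance only lowers the necessary width, and the threshold is $\Theta(\min\{k,\sqrt{k\log(2k/\alpha)}\})$.

Our ratios near 3 use exponentially many queries, while our polynomial-time ratio is a large constant. We leave open whether polynomially many queries of size $k+O_\varepsilon(1)$ can give ratio $3+\varepsilon$.
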